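# Common Information and the Sample Complexity of Sufficient Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known error bounds for representations learned by maximizing mutual information grow exponentially with that information. We show that the true cost is governed by a different quantity. Suppose that the predictor and the response are linked through $d$ independent latent pairs, each with mutual information $I$ and Gács–Körner common information $K$, and that the encoders extracting them belong to a given finite class. We give upper and lower bounds on the minimax information loss that match at every sample size $n$, up to a factor in $n$ that is quasi-polynomial in $d$ and logarithmic in the size of the class. If $n=e^{\alpha d}$, the best estimator retains $2\alpha$ nats per factor when $\alpha<K/2$, and all of the information when $\alpha>K/2$. When $K=0$, quasi-polynomially many observations suffice, and polynomially many on finite alphabets. On finite alphabets the threshold is attained without knowing the latent law. When $I>K$ and a positivity condition holds, it also applies to estimators that may return any compression of the predictor. Finally, we show that the distribution-matching term in the MSRL method of Zheng, Lin and Huang can reduce its sample size from exponential to quasi-polynomial.

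**Keywords:** Gács–Körner common information; minimax risk; mutual information; representation learning; sufficient dimension reduction

## 1. Introduction

A representation $R(X)$ of a predictor $X$ is sufficient for a response $Y$ if $X$ and $Y$ are independent given $R(X)$. Its distance from sufficiency is measured by the information loss
$$\Delta(R)=\mathbb I(X;Y)-\mathbb I(R(X);Y)=\mathbb I(X;Y\mid R(X)).$$
When both variables are rich objects, such as an image and its description, $\mathbb I(X;Y)$ is large. In this paper we determine how many observations are needed to make $\Delta$ small when the information is spread over many independent factors.

The problem goes back to sufficient dimension reduction (Li, 1991; Lee, Li and Chiaromonte, 2013). Neural estimators have been analyzed by Huang et al. (2024), Chen et al. (2024), Tang and Li (2024) and Xu, Yu and Huang (2025), with the emphasis on representations of small dimension. Our starting point is the MSRL method of Zheng, Lin and Huang (2022). It maximizes a variational form of $\mathbb I(R(X);Y)$ and uses a second discriminator to push $R(X)$ toward a product reference law. The constants in its error bounds contain an upper bound on the density ratio $dP_{XY}/d(P_X\otimes P_Y)$, and any such bound is at least $e^{\mathbb I(X;Y)}$. The bound on $\Delta$ of Lin and Mei (2025), which builds on Oko et al. (2025), depends polynomially on the same quantity.

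This exponential dependence is often regarded as unavoidable. McAllester and Stratos (2020) proved that a distribution-free lower confidence bound on mutual information cannot exceed $2\log n+O(1)$. Song and Ermon (2020) showed that variational estimators can have variance exponential in the information; see also Foresti et al. (2026). Ozair et al. (2019) argued on these grounds that representations learned through mutual information will be incomplete. However, these results concern measuring information or particular objectives. An estimator may be able to retain information that it cannot certify.

The quantity that decides the matter is the common information of Gács and Körner (1973), the entropy of the part that two variables share exactly. It can vanish while the mutual information is arbitrarily large. It has been used as a target for representation learning (Kleinman et al., 2022), but we know of no earlier result in which it determines the sample complexity of that task.

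With $d$ latent factors, each of mutual information $I$ and common information $K$, we obtain the following results.

- We characterize the minimax information loss at every sample size. The critical sample size is $e^{dK/2}$, whatever the value of $I$. There the retained information per factor jumps from $K$ to $I$, and we find the profile of the jump.
- We show that the threshold is not caused by restricting the estimator to a class of encoders. Under a positivity condition, every substantial compression of the predictor loses $I-K$ nats per factor below it, in the worst case.
- We show that the reference distribution in MSRL has a statistical role. For positive laws on finite alphabets, the mutual information term alone needs $e^{d(I/2-o(1))}$ observations. With a suitable distribution-matching term, $e^{O(\log^2d)}$ suffice.

Section 2 introduces the model and our estimator. Section 3 states the results and Section 4 outlines their proofs. Section 5 treats an unknown latent law, and Section 6 concludes. The remaining proofs are in the supplementary material.

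## 2. Common information and sufficient representations

All spaces are standard Borel and logarithms are natural. Fix a law $W$ on $\mathcal A\times\mathcal B$ with marginals $\mu,\nu$, density ratio $w=dW/d(\mu\otimes\nu)$ and mutual information $I$. Unless stated otherwise, $C$ denotes a constant depending only on $W$. We observe independent copies $Z_i=(X_i,Y_i)$, $i\le n$, of $(X,Y)\sim P$. A finite class $\mathcal F$ of pairs of encoders $R:\mathcal X\to\mathcal A^d$, $T:\mathcal Y\to\mathcal B^d$ is given.

**Assumption 1.** For some $(R_0,T_0)\in\mathcal F$, the pair $(A,B)=(R_0(X),T_0(Y))$ has law $W^{\otimes d}$, and $X$ and $Y$ are conditionally independent given $A$ and also given $B$.

**Assumption 2.** For some $\zeta\in(0,1]$, we have $w\in L^{2+\zeta}(\mu\otimes\nu)$, and the singular values $\sigma_j$ of the kernel $w$ satisfy $\sum_j\sigma_j^{2-\zeta}<\infty$.

Under Assumption 1, the density ratio of $(X,Y)$ is $\prod_lw(A_l,B_l)$ and $\mathbb I(X;Y)=dI$. The map $R_0$ is a sufficient representation with reference law $\mu^{\otimes d}$. When $\mu$ is uniform on $[0,1]$, it is uniformized in the sense of Zheng, Lin and Huang (2022). The map $T_0$ is the unknown part of their critic that reads the response.

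Nothing is assumed about the laws of $X$ given $A$ and of $Y$ given $B$, or about the other encoders. A class of networks with $\mathcal S$ parameters of fixed precision has $\log|\mathcal F|=O(\mathcal S)$. Assumption 2 holds for all laws on finite alphabets, for nondegenerate bivariate normal laws, and for positive Hölder densities on the unit square.

A function $f$ belongs to the singular value $1$ exactly when $f(A_1)$ is almost surely a function of $B_1$. These functions form a finite-dimensional space. Hence the events determined by each of $A_1$ and $B_1$ are generated, up to null sets, by a variable
$$S_1=\xi_0(A_1)=\xi_0'(B_1)$$
with values in $[q]=\{1,\dots,q\}$. The **common information** is $K=H(S_1)$.

Let $\pi_e=P(S_1=e)$. Let $W_e$ be the law of $(A_1,B_1)$ given $S_1=e$, with marginals $\mu_e,\nu_e$ and mutual information $I_e$. Then $I=K+\sum_e\pi_eI_e$. The density ratio of $W_e$ has the singular value decomposition
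$$w_e(a,b)=\sum_{j\ge0}\sigma_{e,j}f_j(a)g_j(b),\qquad \sigma_{e,0}=f_0=g_0=1,$$
with $\sigma_{e,j}$ nonincreasing in $j$. The singular functions for different $e$ live on disjoint sets, so we give them the same names. Finite expansions are padded with zeros. The nonzero $\sigma_{e,j}$ are the nonzero singular values of $w$, and $\rho=\max_e\sigma_{e,1}<1$.

Call $S=(\xi_0(A_l))_{l\le d}$ the *common label*. For $s\in[q]^d$, put $p_s=\prod_l\pi_{s_l}$ and $I_s=\sum_lI_{s_l}$. Let $P_s$ be the law of $(X,Y)$ given $S=s$. Its density ratio with respect to its own marginals is
$$w_s=\sum_{\mathbf j}\sigma_{s,\mathbf j}f_{\mathbf j}(A)g_{\mathbf j}(B),\tag{2.1}$$
where $\sigma_{s,\mathbf j}=\prod_l\sigma_{s_l,j_l}$, $f_{\mathbf j}(a)=\prod_lf_{j_l}(a_l)$, and $g_{\mathbf j}$ is defined likewise.

The next lemma is essentially due to Witsenhausen (1975). It says that anything on which $X$ and $Y$ nearly agree is nearly a function of $S$.

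**Lemma 2.1.** *Let $\xi:\mathcal X\to[q]^d$ and $\xi':\mathcal Y\to[q]^d$. Let $\phi(s)$ be a most probable value of $\xi(X)$ under $P_s$. Then*
$$P\{\xi(X)\ne\phi(S)\}\le\frac{2}{1-\rho^2}\,P\{\xi(X)\ne\xi'(Y)\}.$$

### 2.1. Population objective function

Fix $\tau\in(0,1/2]$. For square-integrable vector-valued features $u(x)$ and $v(y)$, define
$$\psi_{u,v}(Z_1,Z_2)=-2\langle u(X_1),v(Y_1)\rangle+\langle u(X_1),v(Y_2)\rangle^2+\tau\{|u(X_1)|^2+|v(Y_1)|^2\}.$$
Let $\Psi_s(u,v)$ be its mean when $Z_1,Z_2$ are independent with law $P_s$. This is the spectral contrastive loss of HaoChen et al. (2021) with the factorized trace-norm penalty of Srebro, Rennie and Jaakkola (2005). The important point is that we apply it conditionally on the common label. Put
$$\mathcal E_s(u,v)=\Psi_s(u,v)+\sum_{\mathbf j}(\sigma_{s,\mathbf j}-\tau)_+^2,\qquad \chi(\tau)=\sum_{e}\sum_{j\ge1}\sigma_{e,j}^2\mathbf 1\{\sigma_{e,j}\le2\tau\}.$$

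**Lemma 2.2.** *We have $\mathcal E_s\ge0$, with equality for the features $u^0_{\mathbf j}=(\sigma_{s,\mathbf j}-\tau)_+^{1/2}f_{\mathbf j}(A)$ and $v^0_{\mathbf j}=(\sigma_{s,\mathbf j}-\tau)_+^{1/2}g_{\mathbf j}(B)$. If $u$ depends on $x$ only through $R(x)$, then*
$$\mathbb I(X;Y\mid R(X),S=s)\le4\sqrt{d\,\mathcal E_s(u,v)}+2d\sqrt{\chi(\tau)}.$$

### 2.2. Feature maps

Fix positive integers $J,k$ and a number $\beta\ge1$. A *head* $\theta$ consists of

- label maps $\xi:\mathcal A\to[q]$ and $\xi':\mathcal B\to[q]$;
- numbers $\tilde\sigma_{e,j}\in[0,1]$ for $e\le q$ and $1\le j\le J$;
- functions $\tilde f_j$ on $\mathcal A$ and $\tilde g_j$ on $\mathcal B$, bounded by $\beta$, for $1\le j\le J$.

Set $\tilde\sigma_{e,0}=\tilde f_0=\tilde g_0=1$. Let $\mathcal J$ be the set of $\mathbf j\in\{0,\dots,J\}^d$ with at most $k$ nonzero entries, and let $m=|\mathcal J|\le(1+dJ)^k$. Define
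$$u_\theta(a)=\Big(\Big[\prod_l\tilde\sigma_{\xi(a_l),j_l}-\tau\Big]_+^{1/2}\prod_l\tilde f_{j_l}(a_l)\Big)_{\mathbf j\in\mathcal J},$$
and define $v_\theta(b)$ in the same way from $\xi'$ and $\tilde g_j$. Both have squared norm at most $r=m\beta^{2k}$.

A head is *$\gamma$-accurate* if it has the following three properties.

- Its label maps are $\xi_0$ and $\xi_0'$.
- If $\sigma_{e,j}\le\tau$, then $\tilde\sigma_{e,j}=0$.
- If $\sigma_{e,j}>\tau$, then $|\tilde\sigma_{e,j}-\sigma_{e,j}|\le\gamma^2$, $\|\tilde f_j-f_j\|_{L^2(\mu_e)}\le\gamma$ and $\|\tilde g_j-g_j\|_{L^2(\nu_e)}\le\gamma$.

**Lemma 2.3.** *Suppose that $\rho^k\le\tau$, $\max_e\sigma_{e,J+1}\le\tau$ and $k\gamma\le1$. If $\theta$ is $\gamma$-accurate, then $\mathcal E_s(u_\theta\circ R_0,v_\theta\circ T_0)\le C_0km^2\gamma$ for every $s$, where $C_0\ge1$ is universal.*

### 2.3. Empirical objective function

Let $\Theta$ be a finite set of heads. A *candidate* is an element $c=(R,T,\theta)$ of $\mathcal C=\mathcal F\times\Theta$. Applying its label maps coordinatewise to $R(x)$ and $T(y)$ gives labels $\xi_c(x),\xi'_c(y)\in[q]^d$. We write $\psi_c$, $\Psi_s(c)$ and $\mathcal E_s(c)$ for the quantities associated with its features $u_\theta\circ R$ and $v_\theta\circ T$.

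A *type class* $G\subset[q]^d$ consists of all labels with given letter counts. There are at most $(d+1)^q$ type classes, and $p_s$ has a constant value $p_G$ on each. Given $\epsilon\in(0,1/4]$ and $h>0$, put
$$\delta=\epsilon(d+1)^{-q},\qquad\eta=\delta^3/4000,\qquad L=\log(2|\mathcal C|^2/\delta).$$
The estimator is defined in three steps.

1. Call $c$ *aligned* if $\xi_c(X_i)=\xi_c'(Y_i)$ for all $i$.

2. *Retain* an aligned $c$ if, for every aligned $c'$, one can delete at most $h$ observations so that among the rest $\xi_c(X_i)=\xi_c(X_j)$ implies $\xi_{c'}(X_i)=\xi_{c'}(X_j)$.

3. For a retained $c'$ and a type class $G$, consider the cells $\Omega=\{i:\xi_{c'}(X_i)=z\}$, $z\in G$, that have at least two elements. Let $n(c',G)$ be their total size, and put
$$\mathbb U(c;c',G)=\sum_\Omega\frac1{|\Omega|-1}\sum_{i\ne j\in\Omega}\psi_c(Z_i,Z_j).$$
Choose a retained $\hat c$ that minimizes
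$$\max_{c'\text{ retained},\ G}\big\{\mathbb U(c;c',G)-\mathbb U(c';c',G)-3\eta\,n(c',G)\big\}.\tag{2.2}$$

The estimator $\hat R$ is the first encoder of $\hat c$. If no candidate is retained, choose any. Selection by pairwise comparisons follows the tradition of Birgé (2006). When $q=1$, the first two steps are void and the third minimizes an ordinary U-statistic of order two.

## 3. Theoretical results

### 3.1. Minimax error bounds

Define
$$\mathcal M(n,d,N)=\sup_{|\mathcal F|\le N}\ \inf_{\hat R}\ \sup_P\ E\,\Delta(\hat R).$$
The first supremum includes the choice of $\mathcal X$ and $\mathcal Y$. The infimum is over estimators that select an encoder from $\mathcal F$, and the last supremum is over laws satisfying Assumption 1. The loss is evaluated on a fresh observation with $\hat R$ held fixed.

Let $\iota(s)=\log(1/p_s)+I_s$. Then $\iota(S)$ is a sum of $d$ independent bounded variables, each with mean $I$. Put
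$$\Gamma_d(x)=E\big[\{\iota(S)-x\}\,\mathbf 1\{\log(1/p_S)>x\}\big].$$
This function is nonnegative and nonincreasing, and it exceeds $dI$ for $x<0$. Our main theorem says that the minimax risk is essentially $\Gamma_d(2\log n)$.

**Theorem 3.1 (Minimax information loss).** *Under Assumption 2, for all $n,d,N\ge2$,*
$$\Big(1-\frac1N-\frac1d\Big)\Gamma_d\big(2\log(dn)\big)-\frac1d\ \le\ \mathcal M(n,d,N)\ \le\ \Gamma_d\big(2\log(n/\Lambda)\big)+\frac1d,$$
*where $\Lambda=e^{C\log^3d}\log N$. On finite alphabets one can take $\Lambda=d^C\log N$. The estimator of Section 2.3 attains the upper bound.*

**Corollary 1 (Sample size threshold).** *Let Assumption 2 hold. In (b) and (c), let $d,N\to\infty$ with $\log\log N=o(\sqrt d)$.*

*(a) If $K=0$, then $\mathcal M\le1/d$ whenever $n\ge\Lambda$.*

*(b) Let $n=\lceil e^{\alpha d}\rceil$. If $0<\alpha<K/2$, then $\mathcal M/d\to I-2\alpha$. If $\alpha>K/2$, then $\mathcal M\to0$.*

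*(c) Suppose that $V=\operatorname{Var}(\log\pi_{S_1})>0$ and $2\log n=dK+z\sqrt{dV}+o(\sqrt d)$. Then, with $\Phi$ the standard normal distribution function,*
$$\mathcal M/d\to(I-K)\{1-\Phi(z)\}.$$

**Remark 1.** On finite alphabets, a sample size polynomial in $d$ and $\log N$ suffices if and only if $K=0$. For $K/2<\alpha<I/2$, the estimator retains more information than any distribution-free procedure can certify.

**Remark 2.** Let each factor be a normal pair with correlation $\varrho\in(0,1)$. Then $K=0$, and quasi-polynomially many observations suffice for every fixed $\varrho$. Now attach to each factor an independent fair bit seen exactly by both sides. The critical sample size becomes $2^{d/2}$, for every $\varrho$. Chen, Luo and Li (2021) observed that shared bits can stop contrastive training from learning other features. In the worst case, a similar effect holds for every estimator.

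### 3.2. Estimators outside the class

Some restriction on the estimator is necessary, since $X$ itself is sufficient. The next result restricts only the length of its output.

**Theorem 3.2.** *Suppose that Assumption 2 holds and that $w_e\ge\kappa$ almost everywhere under $\mu_e\otimes\nu_e$ for all $e$, where $\kappa\in(0,1)$. Let $\mathcal X=(\mathcal A^d)^N$ and $\mathcal Y=(\mathcal B^d)^N$, and let $\mathcal F$ consist of the $N$ pairs of projections onto corresponding blocks. If an estimator returns an arbitrary measurable map with at most $e^{H_0}$ values, then*
$$\sup_PE\,\Delta(\hat R)\ge E\big[I_S\mathbf 1\{p_S<(dn)^{-2}\}\big]-\frac{H_0}{\kappa N}-\frac Cd.$$

Here the predictor has $Nd$ coordinates. If $n\le e^{\alpha d}$ with $\alpha<K/2$, every learned representation of length $H_0=o(Nd)$ has worst-case loss at least $(I-K-o(1))d$.

### 3.3. The role of the reference distribution

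Put $D_T(y,a)=\sum_l\log w(a_l,T(y)_l)$, so that $D_{T_0}$ is the optimal critic for $R_0$. Let $U\sim\mu^{\otimes d}$. Let $\hat R_n^\lambda$ be obtained by maximizing, over $(R,T)\in\mathcal F$,
$$\frac1n\sum_iD_T(Y_i,R(X_i))-\frac1{n(n-1)}\sum_{i\ne j}e^{D_T(Y_i,R(X_j))}-\lambda\max_{Q\in\mathcal Q}\Big\{\frac1n\sum_iQ(R(X_i))-Ee^{Q(U)}\Big\}.\tag{3.1}$$
This is the MSRL objective, except that the known reference law is integrated exactly instead of being sampled.

**Theorem 3.3.** *Let the alphabets be finite, with $w>0$ and $I>0$, so that $K=0$.*

*(a) For every $\alpha<I/2$ there are $\gamma>0$ and, for each $d$, a two-element class and a law satisfying Assumption 1 with the following property. If $2\le n\le e^{\alpha d}$, then $\Delta(\hat R_n^0)\ge\gamma dI$ with probability tending to one as $d\to\infty$.*

*(b) For each $d\ge2$ there is a finite class $\mathcal Q$, depending only on $W$ and $d$, with the following property. Under Assumption 1 with $|\mathcal F|\le N$ and $N\ge2$, for every $\lambda\ge1$,*
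$$E\,\Delta(\hat R_n^\lambda)\le1+C/d\qquad\text{whenever }n\ge\lambda^2e^{C\log^2d}\log N.$$

**Remark 3.** At the population level, the mutual information term alone already forces sufficiency. Theorem 3.3 shows that in finite samples the second term can make an exponential difference. The discriminators in (b) are log-partition functions, and we do not claim that small networks compute them.

## 4. An outline of the proofs

### 4.1. Error decomposition

The label $S$ is a function of $X$ and also of $Y$. The chain rule therefore gives
$$\Delta(R)=H(S\mid R(X))+\sum_sp_s\,\mathbb I(X;Y\mid R(X),S=s).\tag{4.1}$$
By Lemma 2.1, an aligned candidate can merge common labels but can hardly split them. The first two steps of the estimator thus recover the partition of the sample by $S$, up to $2h$ observations. Within its cells, the objective uses only polynomially or quasi-polynomially many features, although the density ratio is exponentially large. This leads to the following bound.

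**Proposition 4.1.** *Let Assumptions 1 and 2 hold and let $h\ge5L/(1-\rho^2)$. Suppose that some candidate $c_0=(R_0,T_0,\theta)$ has label maps $\xi_0,\xi_0'$ and satisfies $\mathcal E_s(c_0)\le\eta$ for all $s$. Then*
$$E\,\Delta(\hat R)\le\Gamma_d\big(2\log(n/\Lambda_1)\big)+Cd\big\{\sqrt\epsilon+\sqrt{\chi(\tau)}\big\},$$
*where $\Lambda_1=C_1r^4h\delta^{-6}$ and $C_1$ is universal.*

### 4.2. A collision inequality

Both terms in (4.1) are controlled through pairs of observations with matching labels. Such pairs appear once $p_s$ is somewhat larger than $n^{-2}$.

**Lemma 4.2.** *Let $E_1,E_1',\dots,E_t,E_t'$ be disjoint events, each of probability at least $p$. Let $\#E$ be the number of occurrences of $E$ in $n$ independent trials. With $z=tpn\min(1,np)/80$,*
$$P\Big\{\sum_{i\le t}\min(\#E_i,\#E_i')\le z\Big\}\le2e^{-z}.$$

The lower bounds use the absence of such pairs, as does the birthday argument of McAllester and Stratos (2020). The additional idea is that a common label which never repeats acts as a shared random seed. From it the two sides can produce counterfeit latent pairs that imitate all of $W^{\otimes d}$, including its noisy part.

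## 5. Extension to an unknown latent law

The tuning in Theorem 3.1 uses $W$. On finite alphabets this knowledge can be dispensed with.

**Theorem 5.1.** *Let $\mathcal A=\mathcal B=[q]$. There is an estimator depending only on $q$, $d$, $\mathcal F$ and the data such that, for every $W$ and all $d\ge d(W)$, the upper bound of Theorem 3.1 holds with $\Lambda=e^{C\log^3d}\log N$. Here $C$ depends only on $q$.*

*Proof.* The alphabet size bounds the number of values of $S_1$, and labels of probability zero play no role in Proposition 4.1. Take
$$\epsilon=d^{-5},\quad\tau=1/d,\quad J=q,\quad k=\lceil\log^2d\rceil,\quad\beta=d,\quad\gamma=\frac{\eta}{C_0km^2},\quad h=5dL.$$
Let $\Theta$ contain all heads whose numbers and function values are multiples of $\gamma^2$. Then $\log r$ and $\log|\Theta|$ are $O(\log^3d)$.

For fixed $W$ and large $d$, we have $\rho^k\le\tau$, $\chi(\tau)=0$ and $h\ge5L/(1-\rho^2)$. The singular functions are then bounded by $\beta$, so $\Theta$ contains a $\gamma$-accurate head. Lemma 2.3 and Proposition 4.1 apply, with remainder $O(d^{-3/2})$. ∎

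## 6. Conclusion

For independent latent factors, the exponential cost of learning a sufficient representation comes entirely from the information that the predictor and the response share exactly. Information carried with noise costs at most a quasi-polynomial factor. Plain maximization of the variational mutual information can miss this gain, while a spectral objective conditioned on the common label attains it.

The results assume independent, identically distributed factors and a finite class that contains the true encoders. They concern sample size only, since our estimator searches over the class. We have not determined the best polynomial degree when $K=0$. It would also be interesting to identify the quantity that replaces $K$ for dependent factors.

---

# Supplementary Material

We use Fano's inequality, Hoeffding's inequality and the following two standard facts.

- For random variables $V,V'$ and a function $D$ for which the expectations exist (Nguyen, Wainwright and Jordan, 2010),
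$$\mathbb I(V;V')\ge E_{P_{VV'}}D-E_{P_V\otimes P_{V'}}e^D+1.\tag{S.1}$$
- Suppose that a function of $t$ independent variables changes by at most $a$ when one variable is changed. Then it deviates from its mean by more than $x$ with probability at most $2\exp\{-2x^2/(ta^2)\}$ (McDiarmid, 1989).

## A. Proofs of Lemmas 2.1–2.3

**Proof of Lemma 2.1.** Work under $P_s$. Let $F(X)$ and $F'(Y)$ be the indicator vectors of $\xi(X)$ and $\xi'(Y)$, with total variances $a^2$ and $b^2$. By (2.1), the correlation between a function of $X$ and a function of $Y$ is at most $\rho$. Hence
$$2P_s(\xi\ne\xi')=E|F-F'|^2\ge a^2+b^2-2\rho ab\ge(1-\rho^2)a^2.$$
Also $a^2=1-\sum_zP_s(\xi=z)^2\ge P_s\{\xi\ne\phi(s)\}$. Average over $s$. ∎

**Proof of Lemma 2.2.** Norms refer to the product of the marginals of $P_s$. Put $M=\langle u,v\rangle$ and $M_s=\sum_{\mathbf j}(\sigma_{s,\mathbf j}-\tau)_+f_{\mathbf j}g_{\mathbf j}$. Expanding the square gives
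$$\mathcal E_s(u,v)=\|M-M_s\|^2+\big[\tau(\|u\|^2+\|v\|^2)-2\langle M,w_s-M_s\rangle\big].$$
The kernel $w_s-M_s$ has operator norm at most $\tau$. Thus $\langle M,w_s-M_s\rangle\le\tau\sum_i\|u_i\|\|v_i\|$, and the bracket is nonnegative. Both terms vanish at $(u^0,v^0)$.

Let $\Pi$ be conditional expectation given $R(X)$ under $P_s$, acting on the variable $x$. Since $\Pi M=M$,
$$\mathcal E_s\ge\|M_s-\Pi M_s\|^2=\sum_{\mathbf j}(\sigma_{s,\mathbf j}-\tau)_+^2\|f_{\mathbf j}-\Pi f_{\mathbf j}\|^2.$$
The density ratio of $(X,B_l)$ is $w^{(l)}=w_{s_l}(A_l,B_l)$. Put $\delta_l=\|w^{(l)}-\Pi w^{(l)}\|$. Keep only the multi-indices with one nonzero entry, and use $\sigma\le2(\sigma-\tau)$ for $\sigma>2\tau$. This gives
$$\sum_l\delta_l^2\le4\mathcal E_s+d\chi(\tau).$$

If $\delta_l>0$, apply (S.1) to $(R(X),B_l)$ with $e^D=\tilde w=\Pi w^{(l)}+\delta_l$. Since $\log t\le t-1$,
$$I_{s_l}-\mathbb I(R(X);B_l\mid S=s)\le\int\Big\{w^{(l)}\log\frac{w^{(l)}}{\tilde w}-w^{(l)}+\tilde w\Big\}\le\int\frac{(w^{(l)}-\tilde w)^2}{\tilde w}\le2\delta_l.$$
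If $\delta_l=0$, the left side is zero. The $B_l$ are independent under $P_s$, so
$$\mathbb I(R(X);Y\mid S=s)\ge\sum_l\mathbb I(R(X);B_l\mid S=s).$$
The conditional loss is therefore at most $2\sum_l\delta_l$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Lemma 2.3.** Work under $P_s$ and write $u=u_\theta\circ R_0$, $v=v_\theta\circ T_0$. The coordinates of $u^0$ outside $\mathcal J$ vanish.

Fix $\mathbf j\in\mathcal J$. If some $\sigma_{s_l,j_l}\le\tau$, then $u_{\mathbf j}=u^0_{\mathbf j}=0$. Otherwise the two square-root weights, both at most one, differ by at most $\sqrt k\gamma$. By independence of the $A_l$, the two products of functions differ in $L^2$ by at most $(1+\gamma)^k-1\le2k\gamma$. Hence $\|u-u^0\|\le3k\gamma\sqrt m$, and likewise for $v$.

All four feature vectors have $L^2$ norm at most $4\sqrt m$. The maps $(u,v)\mapsto E_{P_s}\langle u,v\rangle$ and $(u,v)\mapsto M$ are bilinear, with absolute value and norm at most $\|u\|\|v\|$. So $\Psi_s$ is Lipschitz on this ball, with constant a universal multiple of $m^{3/2}$. ∎

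## B. Proofs of the main results

### Proof of Proposition 4.1

If $n<\Lambda_1$, the bound exceeds $dI$ and there is nothing to prove. Assume $n\ge\Lambda_1$, and put
$$\Lambda_0=\delta\Lambda_1/4,\qquad p_*=\Lambda_0/n^2,\qquad\Lambda_G=n\min(1,np_G).$$
Call a label $s$, and its type class, *heavy* if $p_s\ge p_*$ and *light* otherwise. Heavy type classes have $\Lambda_G\ge\Lambda_0$. Let $\phi_c$ be the nonrandom map that Lemma 2.1 assigns to $\xi_c$. Below, $C'$ denotes a universal constant.

*Step 1: the partition of the sample.* Except with probability $|\mathcal C|e^{-L}\le\epsilon$, every aligned $c$ satisfies $P(\xi_c\ne\xi_c')\le L/n$. For any candidate satisfying this inequality, Lemma 2.1 gives
$$P\{\xi_c(X)\ne\phi_c(S)\}\le\frac{2h}{5n}\le\epsilon.\tag{S.2}$$
A binomial variable $Z$ satisfies $Ee^Z\le e^{2EZ}$. So more than $h$ observations have $\xi_c(X_i)\ne\phi_c(S_i)$ with probability at most $e^{-h/5}\le e^{-L}$. We exclude these events too, at a total cost of $\epsilon$.

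It follows that $c_0$ is retained. Comparing any retained $c$ with $c_0$, we find at most $2h$ exceptional indices outside which
$$\xi_c(X_i)=\phi_c(S_i),\qquad\text{and}\qquad\phi_c(S_i)=\phi_c(S_j)\iff S_i=S_j.\tag{S.3}$$

*Step 2: the empirical objective.* Define $\widetilde{\mathbb U}(c;c',G)$ like $\mathbb U(c;c',G)$, but with the true cells $\{i:S_i=s\}$ for which $\phi_{c'}(s)\in G$. Let $\mathcal I=\mathcal I(c',G)$ be the union of those of these cells that have at least two elements.

We have $|\psi_c|\le4r^2$. Deleting one index from a cell changes its contribution by at most $3\|\psi_c\|_\infty$. For a retained $c'$, the two systems of cells coincide after the exceptional indices are deleted. Therefore
$$|\mathbb U-\widetilde{\mathbb U}|\le48r^2h,\qquad\big|n(c',G)-|\mathcal I|\big|\le12h.$$

Given $S_1,\dots,S_n$, the observations are independent with laws $P_{S_i}$. The conditional mean of $\widetilde{\mathbb U}$ is $\sum_{i\in\mathcal I}\Psi_{S_i}(c)$, and changing one observation changes $\widetilde{\mathbb U}$ by at most $16r^2$. By McDiarmid's inequality, its deviation is at most $12r^2\sqrt{|\mathcal I|L}$ for all $c,c',G$, except with probability $\epsilon$. Thus, for retained $c'$,
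$$\Big|\mathbb U(c;c',G)-\sum_{i\in\mathcal I}\Psi_{S_i}(c)\Big|\le\eta|\mathcal I|+C'r^4h/\eta.$$

Since $\Psi_s(c_0)\le\Psi_s(c')+\eta$ for all $s$, the criterion (2.2) at $c_0$ is at most $C'r^4h/\eta$. The same is then true at $\hat c$. Take $c'=c_0$ and write $\mathcal I_G=\mathcal I(c_0,G)$. We have $E|\mathcal I_G|\le\Lambda_G$, so $|\mathcal I_G|\le\Lambda_G/\delta$ for all $G$, except with probability $\epsilon$. If $C_1$ is large enough, every heavy $G$ then satisfies
$$\sum_{i\in\mathcal I_G}\mathcal E_{S_i}(\hat c)\le6\eta|\mathcal I_G|+C'r^4h/\eta<\delta^2\Lambda_G/320.\tag{S.4}$$

*Step 3: from the sample to the population.* For each $c$, choose a most probable label in each fiber of $\phi_c$ and call it the *leader*. Call a fiber *crowded* if its light labels have total probability greater than $4p_*$. We claim that, except with probability $3\epsilon$, the candidate $c=\hat c$ has the following properties.

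(i) In each heavy $G$, the labels with $\mathcal E_s(c)>\delta$ have total probability less than $\delta$.

(ii) In each heavy $G$, the labels that are not leaders have total probability less than $\delta$.

(iii) The light labels in crowded fibers have total probability less than $\delta$.

Whether a fixed $c$ has these properties is not random. We apply Lemma 4.2 once for each violation.

If (i) fails for $G$, split each offending event $\{S=s\}$ in two with an independent fair coin. The lemma applies with $p=p_G/2$ and $tp\ge\delta/2$. It yields more than $\delta\Lambda_G/320$ indices in $\mathcal I_G$ with offending labels. By (S.4), $c\ne\hat c$.

If (ii) fails for $G$, consider a fiber containing $j\ge1$ offending labels. Together with its leader, they form at least $j/2$ disjoint pairs of labels, each label having probability at least $p_G$. The lemma applies with $p=p_G$ and $tp\ge\delta/2$.

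If (iii) fails, consider a crowded fiber whose light labels have total probability $\omega$. Group these labels greedily into sets with probability in $[p_*,2p_*)$. This gives at least $\lfloor\omega/(4p_*)\rfloor\ge\omega/(8p_*)$ disjoint pairs of sets. The lemma applies with $p=p_*$ and $tp\ge\delta/8$.

In all three cases, $z\ge\delta\Lambda_0/640\ge2h\ge L$ for large $C_1$. In the last two cases we obtain more than $2h$ disjoint pairs of indices with $S_i\ne S_j$ and $\phi_c(S_i)=\phi_c(S_j)$. By (S.3), $c$ is then not retained. The total failure probability is at most $6|\mathcal C|(d+1)^qe^{-L}\le3\epsilon$, which proves the claim.

*Step 4: the information loss.* By (i) and Lemma 2.2, the sum in (4.1) is at most
$$E[I_S;\ S\text{ light}]+C\epsilon d+4\sqrt{d\delta}+2d\sqrt{\chi(\tau)}.$$
Write $\phi=\phi_{\hat c}$. The label $\xi_{\hat c}(X)$ is a function of $\hat R(X)$. So (S.2) and Fano's inequality give
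$$H(S\mid\hat R(X))\le H(S\mid\phi(S))+Cd\sqrt\epsilon.$$

We bound $H(S\mid\phi(S))$ by a cross-entropy. Given the fiber, put weight $1-2\epsilon$ on its leader. Spread weight $\epsilon$ over its light labels in proportion to their probabilities, and weight $\epsilon$ uniformly over $[q]^d$. A light label in an uncrowded fiber receives at least $\epsilon p_s/(4p_*)$. By (ii) and (iii), all remaining labels are leaders, apart from a set of probability at most $2\epsilon$. Hence
$$H(S\mid\phi(S))\le E\Big[\log\frac{4p_*}{\epsilon p_S};\ S\text{ light}\Big]+4\epsilon+2\epsilon\log\frac{q^d}{\epsilon}.$$

Put $x=\log\{\epsilon/(4p_*)\}$, so that $x\ge2\log(n/\Lambda_1)$. Light labels satisfy $\log(1/p_s)>x$. The two expectations over light labels therefore sum to at most $\Gamma_d(x)$. Finally, the excluded events have probability at most $7\epsilon$, and the loss never exceeds $dI$. ∎

### Proof of Theorem 3.1: upper bound

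Take $h=5L/(1-\rho^2)$, $\epsilon=ad^{-4}$ and $\tau=ad^{-4/\zeta}$ for a small constant $a>0$. Assumption 2 gives $\chi(\tau)\le C\tau^\zeta$, so the remainder in Proposition 4.1 is at most $1/d$. The conditions of Lemma 2.3 hold with $k=O(\log d)$ and $J=O(\tau^{-2})$. Thus $\log m=O(\log^2d)$. Put $\gamma=\eta/(C_0km^2)$.

If $\sigma_{e,j}>\tau$, then $|f_j(a')|\le\tau^{-1}\|w_e(a',\cdot)\|_{L^2(\nu_e)}$ for $\mu_e$-almost every $a'$. Hence $\|f_j\|_{L^{2+\zeta}(\mu_e)}\le C/\tau$, and
$$\|f_j\mathbf 1\{|f_j|>\beta\}\|^2_{L^2(\mu_e)}\le\beta^{-\zeta}(C/\tau)^{2+\zeta}.$$
The same holds for $g_j$. Truncation at $\beta=\{C/(\tau\gamma)\}^{3/\zeta}$ therefore gives a $\gamma$-accurate head. Let $\Theta$ consist of this head. Then $\log\beta=O(\log^2d)$, $\log r=O(\log^3d)$ and $h=O(\log N+\log d)$. Proposition 4.1 gives the result.

On finite alphabets, let $\tau$ instead be one third of the smallest positive singular value of $w$. Then $\chi(\tau)=0$, and there is a $0$-accurate head with $J$, $k$ and $\beta$ independent of $d$. Hence $r\le d^C$. ∎

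### Proof of Theorem 3.1: lower bound

Use the spaces and block projections described in Theorem 3.2. Put $\mathcal G=\{s:p_s<(dn)^{-2}\}$ and $p=P(S\in\mathcal G)$. The claim is trivial if $p=0$. Otherwise, let $W_{\mathcal G}$ be the law $W^{\otimes d}$ conditioned on $S\in\mathcal G$, and put $M=dn^2$.

Draw the following independently:

- a uniform index $\vartheta\in[N]$;
- a uniformly random map $\varphi:\mathcal G\to[M]$;
- codewords $(a_{tj},b_{tj})\sim W_{\mathcal G}$ for $t\le M$ and $j\le N$.

These determine a law $P$ as follows. Block $\vartheta$ of $(X,Y)$ is $(A,B)\sim W^{\otimes d}$. Every other block $j$ equals $(A,B)$ if $S\notin\mathcal G$, and equals $(a_{\varphi(S),j},b_{\varphi(S),j})$ if $S\in\mathcal G$. Since $X$ is a function of $A$ and $Y$ is a function of $B$, Assumption 1 holds.

Let $\bar P$ be the following law, which does not involve $\vartheta$. With probability $p$, the $N$ blocks are independent draws from $W_{\mathcal G}$. Otherwise they are copies of one draw from $W^{\otimes d}$ conditioned on $S\notin\mathcal G$.

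If the values $\varphi(S_i)$ with $S_i\in\mathcal G$ are distinct, the sample uses independent codewords. So, given $\vartheta$ alone, the law of the sample is within total variation distance
$$\binom n2\big\{(dn)^{-2}+M^{-1}\big\}\le1/d$$
of $\bar P^{\otimes n}$. Any estimator therefore selects block $\vartheta$ with probability at most $1/N+1/d$.

Now let $R$ be the projection onto any other block, and put $\varepsilon=\mathbf 1\{S\in\mathcal G\}$. Given $\varepsilon=1$, the variable $R(X)$ takes at most $M$ values. Given $\varepsilon=0$, it equals $A$, and
$$(1-p)\,\mathbb I(A;B\mid\varepsilon=0)=E\big[\log\{(1-p)/p_S\}+I_S;\ S\notin\mathcal G\big]\le E[\iota(S);\ S\notin\mathcal G].$$
Comparison with the Bernoulli law of parameter $1/(d+1)$ gives $H(\varepsilon)\le p\log d+1/d$. Thus, for every $\varphi$ and every codebook,
$$\mathbb I(R(X);Y)\le H(\varepsilon)+\mathbb I(R(X);Y\mid\varepsilon)\le p\log(dM)+E[\iota(S);\ S\notin\mathcal G]+1/d.$$
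Subtracting from $dI=E\iota(S)$ gives $\Delta(R)\ge\Gamma_d(2\log(dn))-1/d$. The maximum risk is at least the average risk, and the bound follows. ∎

### Proof of Corollary 1

If $K=0$, then $\Gamma_d(x)=0$ for $x\ge0$, which gives (a).

In (b) and (c), both arguments of $\Gamma_d$ in Theorem 3.1 are $2\log n+o(\sqrt d)$. Since $E|\iota(S)-dI|\le C\sqrt d$,
$$\Gamma_d(x)=(dI-x)\,P\{\log(1/p_S)>x\}+O(\sqrt d).$$
The variable $\log(1/p_S)$ is a sum of $d$ independent bounded terms with mean $K$ and variance $V$. The law of large numbers gives the first part of (b), and the central limit theorem gives (c).

For $x\ge0$ we also have $\Gamma_d(x)\le Cd\,P\{\log(1/p_S)>x\}$. Hoeffding's inequality then gives the second part of (b). ∎

### Proof of Theorem 3.2

Keep the notation $\mathcal G$, $W_{\mathcal G}$ and $\bar P$ from the preceding lower bound, and assume again that $p>0$. Write
$$W_e=\kappa\,\mu_e\otimes\nu_e+(1-\kappa)W_e'.$$
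The law $W_e'$ has marginals $\mu_e$ and $\nu_e$.

A *template* is generated as follows. Draw a label $s'$ from the law of $S$ given $S\in\mathcal G$. Independently for each position $l$, leave it blank with probability $\kappa$, and otherwise fill it with a draw from $W'_{s'_l}$. To *complete* a template, fill each blank with an independent draw from $\mu_{s'_l}\otimes\nu_{s'_l}$. A completed random template has law $W_{\mathcal G}$.

Draw a uniform $\vartheta$ and independent templates indexed by $(s,j)\in\mathcal G\times[N]$. Define $P$ as before, except that for $S\in\mathcal G$ each block $j\ne\vartheta$ is a fresh completion of template $(S,j)$. Now $X$ is a function of $A$ and noise, and $Y$ is a function of $B$ and independent noise. So Assumption 1 holds. By the same collision argument, the law of the sample given $\vartheta$ is within $d^{-2}$ of $\bar P^{\otimes n}$.

Consider an auxiliary experiment in which all $N$ blocks are completions of independent templates $\mathcal U_1,\dots,\mathcal U_N$. For a map $R$, let $\Upsilon_j(R)$ be the mutual information between $R(X)$ and block $j$ of $Y$, given the label of $\mathcal U_j$ and all the other templates. Then $0\le\Upsilon_j\le Cd$. We claim that
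$$\sum_j\Upsilon_j(R)\le H_0/\kappa\tag{S.5}$$
whenever $R$ has at most $e^{H_0}$ values.

To prove this, condition on all $N$ labels. The $Nd$ coordinates of $X$ are then independent, and $X$ is independent of the set $F$ of filled positions. Put $g(F)=\mathbb I(R(X);X_F)$, and let $F_j$ be the part of $F$ in block $j$. The $\mathcal B$-entries of the templates are independent of $X$ given their $\mathcal A$-entries and positions. By data processing, the conditional version of $\Upsilon_j$ is at most
$$\mathbb I(R(X);\mathcal U_j\mid\mathcal U_{-j})=E\{g(F)-g(F\setminus F_j)\}.$$
Lemma C.1 now gives (S.5).

Return to the random law $P$. By (4.1),
$$\Delta(\hat R)\ge\sum_{s\in\mathcal G}p_s\big\{I_s-\mathbb I(\hat R(X);B\mid S=s)\big\}.$$
Condition on $\vartheta$ and the sample. The labels in $\mathcal G$ that occur among the $S_i$ have total probability at most $d^{-2}$. The templates indexed by the other labels still have their prior law. The conditional mean of the subtracted terms is therefore at most $\Upsilon_\vartheta(\hat R)+C/d$.

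Replacing the law of the sample by $\bar P^{\otimes n}$ costs at most $C/d$ and makes $\hat R$ independent of $\vartheta$. By (S.5), $E\Upsilon_\vartheta(\hat R)\le H_0/(\kappa N)+C/d$. ∎

### Proof of Theorem 3.3

Write $V_n(R,T)\ge0$ for the U-statistic in (3.1).

*Part (a).* Let $(X,Y)\sim W^{\otimes d}$, and let $R_0,T_0$ be the identity maps. Let $w$ attain its maximum $w_*$ at $(a_*,b_*)$. Since $w$ is positive and nonconstant, $\log w_*>I$.

Let $(R_1,T_1)$ replace the last $t=\lceil\gamma d\rceil$ coordinate pairs by $(a_*,b_*)$. Then $\Delta(R_1)=tI$. The first term of (3.1) is $dI+O_P(\sqrt d)$ at $(R_0,T_0)$, and it is $dI+t(\log w_*-I)+O_P(\sqrt d)$ at $(R_1,T_1)$. It remains to show that $V_n(R_1,T_1)\to0$ in probability.

For $b\in(0,1)$, subadditivity of $x\mapsto x^b$ gives
$$EV_n(R_1,T_1)^b\le n^{2(1-b)}\,w_*^{bt}\Big(\int w^b\,d\mu\,d\nu\Big)^{d-t}.$$
As $b\uparrow1$, the quantity $-(1-b)^{-1}\log\int w^b\,d\mu\,d\nu$ tends to $I$. Fix $b$ for which it exceeds $2\alpha$. For small enough $\gamma$, the right side then decays exponentially in $d$.

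*Part (b).* We use low-degree approximation, as in Linial, Mansour and Nisan (1993). Let $b_0=\max|\log w|$. Here $q=1$, so we drop the label from (2.1). For any function $F$ with $|F|\le b_0$,
$$E\{F(X)\mid Y\}=\sum_{\mathbf j}\sigma_{\mathbf j}\,E\{F(X)f_{\mathbf j}(A)\}\,g_{\mathbf j}(B).$$
The terms with more than $k$ nonzero indices have total $L^2$ norm at most $b_0\rho^k$. With $k=O(\log d)$, the remaining terms lie in a ball of radius $b_0$ in a space of dimension $e^{O(\log^2d)}$. So there is a set $\mathcal P$ of functions on $\mathcal B^d$ that approximates every such conditional expectation to within $d^{-2}$ in $L^2$. It depends only on $W$ and $d$, and $\log|\mathcal P|\le e^{C\log^2d}$.

Consider all maps $T':\mathcal B^d\to\mathcal B^d$ of the form $T'(b)_l=\arg\max_{t\in\mathcal B}p_{l,t}(b)$ with $p_{l,t}\in\mathcal P$, ties being broken in a fixed order. Let $\mathcal Q$ consist of the zero function and the functions
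$$Q_{T'}(a)=\log E\exp D_{T'}(B,a),\qquad B\sim\nu^{\otimes d}.$$
Then $\log|\mathcal Q|\le e^{C\log^2d}$. Every $Q\in\mathcal Q$ satisfies $|Q|\le b_0d$ and $Ee^{Q(U)}=1$.

Fix $(R,T)$, and choose $p_{l,t}$ to approximate $E\{\log w(R(X)_l,t)\mid Y\}$. The resulting $T'$ is a nearly best response to $R$ in each coordinate, so
$$ED_T(Y,R(X))\le ED_{T'}(B,R(X))+2|\mathcal B|/d.$$
Apply (S.1) to $(B,R(X))$ with the critic $D_{T'}-Q_{T'}$. Its exponential has mean one under the product of the marginals. Since $\lambda\ge1$ and $0\in\mathcal Q$, we obtain
$$\mathbb J(R,T):=ED_T(Y,R(X))-\lambda\max_{Q\in\mathcal Q}EQ(R(X))\le\mathbb I(R(X);Y)+2|\mathcal B|/d.$$
Jensen's inequality gives $EQ(A)\le0$, so $\mathbb J(R_0,T_0)=dI$.

The objective (3.1) equals $\mathbb J_n-V_n+\lambda$, where $\mathbb J_n$ is the empirical version of $\mathbb J$. Compare its maximizer with $(R_0,T_0)$, and use $V_n\ge0$ and $EV_n(R_0,T_0)=1$. This gives
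$$E\,\Delta(\hat R_n^\lambda)\le1+2|\mathcal B|/d+2E\max_{\mathcal F}|\mathbb J_n-\mathbb J|.$$
By Hoeffding's maximal inequality, the last term is at most $C\lambda d\{\log(2N|\mathcal Q|)/n\}^{1/2}$. This is at most $1/d$ at the stated sample size. ∎

## C. Supporting lemmas

**Proof of Lemma 4.2.** The sum does not decrease when trials are added. An independent Poisson variable with mean $n/2$ is at most $n$ with probability at least $1/2$. So it suffices to prove the bound $e^{-z}$ for that many trials. The counts are then independent Poisson variables with means at least $a=np/2$.

Let $Z$ be the minimum of two independent Poisson variables with mean $a$. If $a\le2$, then
$$Ee^{-Z}\le1-(1-e^{-1})(1-e^{-a})^2\le e^{-a^2/10}.$$
If $a\ge2$, then $Ee^{-Z}\le2e^{-(1-1/e)a}\le e^{-a/4}$. In both cases $Ee^{-Z}\le\exp\{-np\min(1,np)/40\}$. The exponential of minus the sum therefore has mean at most $e^{-2z}$, and Markov's inequality finishes the proof. ∎

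The last lemma is related to the area theorem for erasure channels (Ashikhmin, Kramer and ten Brink, 2004).

**Lemma C.1.** *Let $X$ have finitely many independent coordinates, let $R$ take at most $e^{H_0}$ values, and put $g(F)=\mathbb I(R(X);X_F)$. Let $F$ omit each index independently with probability $\kappa$, and let $F_1,\dots,F_N$ partition $F$. Then*
$$E\sum_j\{g(F)-g(F\setminus F_j)\}\le H_0/\kappa.$$

*Proof.* Put $\partial_i(F)=g(F\cup\{i\})-g(F\setminus\{i\})$. By independence,
$$\partial_i(F)=\mathbb I\big((R(X),X_{F\setminus\{i\}});X_i\big),$$
which is nonnegative and nondecreasing in $F$. Removing or adding indices one at a time gives
$$\sum_j\{g(F)-g(F\setminus F_j)\}\le\sum_i\partial_i(F),\qquad\sum_{i\notin F}\partial_i(F)\le\mathbb I(R(X);X)\le H_0.$$
The variable $\partial_i(F)$ is independent of the event $\{i\notin F\}$. Taking expectations in the second inequality gives $\kappa\sum_iE\partial_i(F)\le H_0$. ∎
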